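# Half a Nat: Worst-Case Limits of Classifier Based Change Point Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifier based change point detection scores a segmentation by the log-likelihood ratio of a classifier trained on the segment labels. We study how well this score can be maximized in polynomial time, in the worst case and with an unbounded number of change points. For maximum likelihood trees with in-sample predictions, a randomly shifted equispaced grid comes within half a nat per observation of the optimum in expectation, without looking at the data. Unless NP ⊆ BPP, no polynomial time search guarantees a smaller constant for trees of logarithmic depth, even when each tree can be fitted exactly in polynomial time. Under the same assumption, no fixed fraction of the optimum can be guaranteed for Random Forests with out-of-bag predictions and any fixed depth of at least two.

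# 1 Introduction

Many estimators of multiple change points maximize a score over all segmentations of a sequence. If the score is a sum of terms that each depend on one segment, dynamic programming finds the maximum with quadratically many model fits (Jackson et al., 2005).

Londschien (2019) proposes a non-parametric score of a different kind. Each observation is labeled by its segment, one multi-class classifier is trained on these labels, and its predictions are turned into a log-likelihood ratio. The shared classifier couples the segments. The thesis regards exact maximization as out of reach and turns to binary segmentation and a two step search. This led to the *changeforest* method of Londschien et al. (2023). The consistency theorems in both works concern a single change point. They leave open how close an efficient search can come to the maximum that defines the estimator.

We are not aware of an earlier lower bound for this problem. The closest result is due to Gionis and Mannila (2003), who show that segmentation under $L_1$ or $L_2$ error is NP-hard in general if the segments must share a limited number of levels. They also give constant factor approximations. Qian et al. (2024) keep the score additive by training a separate classifier for each segment against the remaining observations. That defines a different estimator, to which our lower bounds do not apply.

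## 1.1 Our Contribution

We recall the score in Section 2. In Section 3.1 we show that for any classifier that selects a partition by maximum likelihood, a random equispaced grid loses at most $1/2$ nat per observation in expectation. Our main result, in Section 3.2, is that this constant is optimal for trees of logarithmic depth, assuming NP ⊄ BPP. More generally, if the search may use $\beta\geqslant1$ times as many change points as its benchmark, the optimal worst-case loss is exactly $1/(2\beta)$. In Section 3.3 we treat depth-limited Random Forests with Gini splits and out-of-bag predictions, where the same assumption rules out every constant factor approximation. Both lower bounds also hold for the penalized estimator.

# 2 Classifier Based Segmentation

Let $x_1,\dots,x_n$ be observations with $p$ covariates. A segmentation is a set $\alpha=\{0=\alpha_0<\dots<\alpha_{J(\alpha)+1}=n\}$ with $J(\alpha)$ change points. Its relative segment lengths are $w_k:=(\alpha_k-\alpha_{k-1})/n$. If $\hat p_\alpha$ is a classifier trained on the segment labels, the score of Londschien (2019, Equation 2.5) is

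$$G_n(\alpha):=\frac1n\sum_{k}\sum_{i=\alpha_{k-1}+1}^{\alpha_k}\log\left(\frac{\hat p_\alpha(x_i)_k}{w_k}\right).\tag{2.1}$$

Logarithms are natural, so $G_n$ is measured in nats per observation. The constrained and the penalized estimator solve

$$\max_{J(\alpha)\leqslant J}G_n(\alpha)\qquad\text{and}\qquad\max_\alpha\ G_n(\alpha)-\gamma J(\alpha).\tag{2.2}$$

The budget $J\geqslant 1$ and the penalty $\gamma>0$ are part of the input.

## 2.1 Maximum Likelihood Trees

Let $\mathcal Z$ be a family of partitions of the sample space that does not depend on the labels. The *maximum likelihood partition classifier* predicts the class frequencies within each cell, using the partition in $\mathcal Z$ with the largest in-sample likelihood.

Let $T$ be uniform on $\{1,\dots,n\}$ and let $Y_\alpha$ be the index of the segment containing $T$. We identify a partition with the random cell $Z$ that contains $x_T$. Then (2.1) is a mutual information,

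$$G_n(\alpha)=\max_{Z\in\mathcal Z}I(Z;Y_\alpha).\tag{2.3}$$

**Example.** *If $\mathcal Z$ consists of the axis-aligned binary trees of depth at most $D$, we obtain the* maximum likelihood tree *of depth $D$. For binary covariates it can be found by dynamic programming over the $3^p$ subcubes (see Nijssen and Fromont, 2007). If $p\leqslant\log_2n$, each evaluation of $G_n$ thus takes polynomial time.*

## 2.2 Random Forests

We consider forests (Breiman, 2001) with $B$ trees, where $3\log n\leqslant B\leqslant n$. Each tree is grown on a bootstrap sample of size $n$. At each node of depth less than $D$, it draws $\lfloor\sqrt p\rfloor$ covariates without replacement and takes the split with the largest decrease in Gini impurity, if this is positive. Leaves predict bootstrap class frequencies.

The prediction for $x_i$ is the average over the trees for which $i$ is out-of-bag, or the class proportions if there are none. The bootstrap samples and covariate draws are shared by all segmentations and known to the search, as with a fixed seed. Following Londschien (2019), we replace $\log$ in (2.1) by $\log_\eta(x):=\log((1-\eta)x+\eta)$. We denote the resulting score by $G_n^{\mathrm{RF}}$.

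# 3 Theoretical Results

## 3.1 A Search That Ignores the Data

For $\ell>0$ and independent $U,U'$ uniform on $[0,1)$, let $\alpha^\ell$ be the segmentation with change points

$$\{\lfloor n\ell(j+U)+U'\rfloor:j\in\mathbb Z\}\cap\{1,\dots,n-1\}.$$

It has at most $\lceil1/\ell\rceil$ change points, and at most $1/\ell$ in expectation.

**Lemma 1.** *For every maximum likelihood partition classifier, all observations and every segmentation $\alpha$,*

$$\mathbb E[G_n(\alpha^\ell)]\geqslant G_n(\alpha)-\ell J(\alpha)/2.$$

With $\ell=1/J$ and $\ell=2\gamma$, respectively, the grid solves both problems in (2.2) up to an expected loss of $1/2$. With $\ell=1/(\beta J)$ it uses at most $\lceil\beta J\rceil$ change points and loses at most $1/(2\beta)$.

The lemma combines two familiar ideas. Reshef et al. (2016) bound the mutual information lost by moving cuts to a fixed grid, and shifted grids go back to Hochbaum and Maass (1985).

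## 3.2 Optimality of the Grid

One would expect a search that adapts to the data to have a better guarantee. It does not.

**Theorem 2.** *Assume NP ⊄ BPP, and fix $\varepsilon>0$ and a rational $\beta\geqslant1$. Consider observations in $\{0,1\}^p$ with $p\leqslant\log_2n$ and the maximum likelihood tree of depth $D\leqslant p$, where $D$ is part of the input. No randomized polynomial time algorithm achieves either of the following on all inputs.*

*(a) It returns $\hat\alpha$ with $J(\hat\alpha)\leqslant\lceil\beta J\rceil$ and*

$$\mathbb E[G_n(\hat\alpha)]\geqslant\max_{J(\alpha)\leqslant J}G_n(\alpha)-\frac1{2\beta}+\varepsilon.$$

*(b) It returns $\hat\alpha$ with*

$$\mathbb E[G_n(\hat\alpha)-\gamma J(\hat\alpha)]\geqslant\max_\alpha\{G_n(\alpha)-\gamma J(\alpha)\}-\frac12+\varepsilon.$$

*For deterministic algorithms it suffices to assume P ≠ NP.*

*Proof.* See Appendix. □

The algorithm has full access to the data and may fit any polynomial number of classifiers. Each fit is tractable, so the difficulty lies in the search. Some growth of $J$ and $D$ is necessary. For fixed $J$ one can enumerate all segmentations, and for fixed $D$ one can enumerate all trees and run dynamic programming for each.

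Theorem 2 parallels the results of Håstad (2001) on constraint satisfaction problems for which a random assignment is optimal. As in that work, we reduce from Label Cover, using a variant of the long code of Bellare et al. (1998). Our covariates are periodic step functions of time whose phases encode labels. A good labeling lets the change points coincide with the steps seen by the tree. If no good labeling exists, the steps are essentially out of phase with every segmentation, which costs half a nat. To keep the tree from profitably combining several phases, we hide each step function with the coset code of Ozarow and Wyner (1984).

## 3.3 Random Forests

Lemma 1 relies on the maximum in (2.3). Greedy trees need not attain it, and they can overlook interactions that optimal trees find (see Tan et al., 2024). We construct data for which the forest finds a strong interaction only if the segmentation encodes a satisfying assignment.

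**Theorem 3.** *Fix $D\geqslant2$, $\eta\in(0,1)$ and $\varepsilon>0$. A randomized polynomial time algorithm maps any 3-CNF formula to binary observations, a budget $J$ and a penalty $\gamma$ such that the following holds with probability at least $0.99$ over the observations and the forest's random choices.*

*(a) If the formula is satisfiable, some $\alpha$ with $J(\alpha)=J$ has $G_n^{\mathrm{RF}}(\alpha)-\gamma J\geqslant\log_\eta(2^{D-1})-\varepsilon$.*

*(b) Otherwise, $G_n^{\mathrm{RF}}(\alpha)\leqslant\varepsilon$ whenever $J(\alpha)\leqslant J^2$, and $G_n^{\mathrm{RF}}(\alpha)-\gamma J(\alpha)\leqslant\varepsilon$ for all $\alpha$.*

*Proof.* See Appendix. □

The score can be evaluated in polynomial time and $\varepsilon$ is arbitrary. Hence, unless NP ⊆ BPP, no polynomial time search guarantees a fixed positive fraction of either optimum in (2.2) for these forests. In this construction the number of covariates grows polynomially.

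# 4 Conclusion

We showed that the classifier log-likelihood ratio is hard to maximize even approximately, assuming NP ⊄ BPP. For maximum likelihood trees with depth given as input, the best worst-case additive guarantee is half a nat per observation, and a grid attains it. For forests of fixed depth at least two, there is no constant factor guarantee.

Our instances contain more changes in distribution than the budget allows, so the results do not conflict with consistency for well separated change points. They show that better guarantees for efficient search require assumptions on the data or a different score. Fully grown forests and data of fixed dimension remain open.

# A Proofs

Let $h$ be the binary entropy function, for which $\int_0^1h=1/2$, and set

$$\psi(a,b):=(a+b)\,h\!\left(\frac a{a+b}\right)\leqslant a\left(1+\log(1+b/a)\right).$$

The function $\psi$ is concave on $[0,\infty)^2$ and nondecreasing in both arguments. For any $Z$ we have $I(Z;Y_\alpha)\leqslant I(Z;Y_{\alpha'})+H(Y_\alpha\mid Y_{\alpha'})$. Moreover, $Y_\alpha$ is determined by the indicators $\mathbb 1\{T\leqslant\alpha_k\}$. Thus (2.3) gives

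$$G_n(\alpha)\leqslant G_n(\alpha')+\sum_{k=1}^{J(\alpha)}H(\mathbb 1\{T\leqslant\alpha_k\}\mid Y_{\alpha'}).\tag{A.1}$$

**Proof of Lemma 1.** Fix a change point $s$ of $\alpha$. Let $s-a\leqslant s<s+b$ be its neighbors among the points $n\ell(j+U)$. Then $a+b=n\ell$ and $a$ is uniform on $[0,n\ell)$. Rounding moves these neighbors to $s-a'$ and $s+b'$, where $a',b'\geqslant0$ and $\mathbb E[(a',b')\mid U]=(a,b)$.

The indicator $\mathbb 1\{T\leqslant s\}$ is constant on every segment of $\alpha^\ell$, except possibly one contained in $(s-a',s+b']$. Its conditional entropy is therefore at most $\psi(a',b')/n$. By Jensen's inequality,

$$\frac1n\mathbb E[\psi(a',b')]\leqslant\frac1n\mathbb E[\psi(a,b)]=\ell\int_0^1h=\frac\ell2.$$

The claim follows from (A.1). □

For Theorem 2 we need two lemmas. A *mask* of $S\in\{0,1\}^2$ is a vector drawn uniformly from those $y\in\{0,1\}^6$ with

$$(y_1+y_2+y_3+y_4,\ y_3+y_4+y_5+y_6)=S\pmod 2.$$

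Each nonzero combination of the two checks involves four bits. Hence any three bits of a mask are uniform, whatever the value of $S$.

**Lemma 4.** *Let $Y,S_1,\dots,S_q$ be finite random variables with $S_a\in\{0,1\}^2$. Given these, let $R_1,\dots,R_q$ be independent masks of $S_1,\dots,S_q$. Let $Z$ be the leaf reached by a decision tree on the $6q$ mask bits, each of whose paths reads at least six bits and none twice. Then*

$$H(Z\mid Y)\geqslant4\log2+\min_aH(S_a\mid Y).$$

*Proof.* Let $\mathbb P$ be the given law. Let $\mathbb Q$ be the law under which the $S_a$ are instead uniform and independent of each other and of $Y$. Under $\mathbb Q$ all mask bits are independent and uniform. Writing $|Z|$ for the depth of the leaf,

$$H(Z\mid Y)=\mathbb E|Z|\log2-D_{KL}(\mathbb P_{Y,Z}\parallel\mathbb Q_{Y,Z}).\tag{A.2}$$

Form a transcript that starts with $Y$ and lists the bits as they are read. Just before a fourth bit of $R_a$ is read, insert $S_a$. Let $M$ be the number of insertions. The divergence in (A.2) is at most that of the transcripts, which we expand by the chain rule.

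Given the past, each of the first three bits read from a mask is uniform. Each later bit of $R_a$ has a law determined by $S_a$ and the earlier bits of $R_a$. These conditional laws agree under $\mathbb P$ and $\mathbb Q$, so only insertions contribute.

Under $\mathbb Q$ each inserted value is uniform given the past, so it contributes at most $\log4$. Under $\mathbb P$ the bits read before the first insertion are independent of $(Y,S_1,\dots,S_q)$. The first insertion thus contributes at most $\log4-\min_aH(S_a\mid Y)$. Altogether,

$$D_{KL}(\mathbb P_{Y,Z}\parallel\mathbb Q_{Y,Z})\leqslant\log4-\min_aH(S_a\mid Y)+\mathbb E[(M-1)_+]\log4.$$

Finally, $|Z|\geqslant\max(6,4M)\geqslant6+2(M-1)_+$. Substituting both bounds in (A.2) proves the claim. □

Define the *wave* with phase $\phi$ as $W_\phi(u):=\lfloor u+\phi\rfloor\bmod4$, and identify its values with $\{0,1\}^2$.

**Lemma 5.** *Let $u$ be uniform on an interval of length $\ell>0$. For all $\kappa\in[0,1]$,*

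$$\int_0^1H(W_\phi(u))\,\mathrm d\phi\geqslant\kappa-\frac{\kappa^2}{2\ell}.$$

*Proof.* If $\ell\leqslant1$, the interval contains a step with probability $\ell$, at a uniform position. The integral is then $\ell/2\geqslant\kappa-\kappa^2/(2\ell)$.

For $\ell\geqslant1$ the right-hand side is at most $1-1/(2\ell)$. If $1\leqslant\ell\leqslant3$, the steps cut the interval into at most four pieces, which have distinct values. The inner pieces have length one, and each end piece has a length that is uniform on $[0,1]$. The integral equals

$$\log\ell-\frac2\ell\int_0^1x\log x\,\mathrm dx=\log\ell+\frac1{2\ell}\geqslant1-\frac1{2\ell}.$$

If $\ell\geqslant3$, let $t_0,\dots,t_3$ be the total lengths on which the four values are taken. For $\ell\leqslant4$ all $t_j\leqslant1$, so $\sum_j t_j^2\leqslant\ell^2/3$. For $\ell\geqslant4$ all $t_j$ lie in $[k,2k]$ with $k=\lfloor\ell/4\rfloor$, so $\sum_j t_j^2\leqslant3k\ell-8k^2\leqslant9\ell^2/32$. In both cases the entropy is at least $-\log\sum_j(t_j/\ell)^2\geqslant\log3>1$. □

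**Proof of Theorem 2.** A Label Cover instance is a simple biregular bipartite graph on $\mathcal C\cup\mathcal V$, with a map $\pi_{cv}\colon\{1,\dots,q\}\to\{1,\dots,q'\}$ for each edge. Labels $a(c)$ and $b(v)$ satisfy the edge $(c,v)$ if $\pi_{cv}(a(c))=b(v)$. We use the following result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\sigma>0$ there are constants $q,q'$ for which it is NP-hard to distinguish *yes instances*, where some labeling satisfies all edges, from *no instances*, where every labeling satisfies at most a fraction $\sigma$ of them.

Choose a multiple $m$ of four with $m\geqslant18\beta/\varepsilon$. Then choose an integer $r\geqslant2$ with

$$\psi(1/r,m)\leqslant1/m\qquad\text{and}\qquad h(1/r)+(\log3)/r\leqslant1/m.\tag{A.3}$$

Set $\sigma:=1/(4rm^3)$, and let $\Delta$ be the degree of the vertices in $\mathcal V$.

*Step 1: Names.* Taking disjoint copies of an instance preserves the largest satisfiable fraction of edges. Let $d_1$ be minimal with $2^{d_1}\geqslant m|\mathcal C|$, and take $\lfloor2^{d_1}/|\mathcal C|\rfloor$ copies. Assign distinct strings $z(c)\in\{0,1\}^{d_1}$ to the resulting vertices of $\mathcal C$, and let $\bar z(c)$ be $z(c)$ repeated $6q$ times.

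Now take one copy of this enlarged instance for each $y\in\{0,1\}^{6qd_1}$. Give copy $y$ of $c$ the *name* $(z(c),y\oplus\bar z(c))$, of length $d:=(6q+1)d_1$. The final instance has polynomial size and satisfies $|\mathcal C|\geqslant(1-1/m)2^d$. Names are distinct, and the names of two vertices with a common neighbor differ in more than $6q$ places.

*Step 2: Observations.* The sequence has one *block* for each pair $(v,\theta)$ with $v\in\mathcal V$ and $\theta\in\{0,\dots,r-1\}^{q'}$. A block consists of $mr$ *slots* of equal size. We measure time in units of $r$ slots, so that each block is a copy of $[0,m)$. Let $N$ be the total length in these units.

For a neighbor $c$ of $v$ and a position $u$ in the block $(v,\theta)$, set

$$S_a:=W_{\theta_{\pi_{cv}(a)}/r}(u),\qquad a=1,\dots,q.$$

These values are constant on slots. For each neighbor $c$ and each possible tuple of masks $R_1,\dots,R_q$ of $S_1,\dots,S_q$, the slot contains $4^q$ copies of the observation

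$$(\text{name of }c,\ R_1,\dots,R_q).$$

The order within a slot is arbitrary. Thus $p=d+6q$, the sample size $n$ is polynomial, and $n\geqslant mr|\mathcal V|\Delta2^{6q}\geqslant2^p$. Set

$$D:=d+6,\qquad J:=N+N/m,\qquad\gamma:=1/(2N),\qquad g:=\log(2^{d+2}/\Delta).$$

Let $C$ be the vertex named in $x_T$. By regularity, $C$ and the vertex $v$ of the block containing $T$ form a uniform random edge.

*Step 3: Yes instances.* Take a labeling that satisfies all edges. Let $\alpha$ cut at all block boundaries and, within each block $(v,\theta)$, at the steps of $W_{\theta_{b(v)}/r}$. Then $J(\alpha)\leqslant J$.

Let $Z$ be the tree that reads the name of $C$ and then $R_{a(C)}$. As four divides $m$, each wave is uniformly distributed over a block, so $H(Z)=\log|\mathcal C|+6\log2$. Given $Y_\alpha$, the value $S_{a(C)}$ is fixed and $C$ is uniform on $\Delta$ vertices, so $H(Z\mid Y_\alpha)=\log\Delta+4\log2$. Hence

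$$G_n(\alpha)\geqslant g-\frac2m\qquad\text{and}\qquad G_n(\alpha)-\gamma J(\alpha)\geqslant g-\frac12-\frac3m.\tag{A.4}$$

*Step 4: No instances.* We show that for all $\alpha$ and all $\kappa\in[0,1]$,

$$G_n(\alpha)\leqslant g-\kappa+\left(\frac{\kappa^2}2+\frac1m\right)\frac{J(\alpha)}N+\frac4m.\tag{A.5}$$

Round each change point down to a slot boundary and add all block boundaries. The resulting $\alpha'$ has at most $J(\alpha)+N/m$ segments, each of length at most $m$. Every entropy in (A.1) is at most $\psi(1/r,m)/N$, so

$$G_n(\alpha)\leqslant G_n(\alpha')+\frac{J(\alpha)}{mN}.\tag{A.6}$$

Write $Y:=Y_{\alpha'}$. Let $F_{v,\theta}(\phi):=H(W_\phi(u)\mid Y)$ for $u$ uniform on the block $(v,\theta)$. With $\theta$ uniform, define

$$\Phi_v(b):=\mathbb E_\theta[F_{v,\theta}(\theta_b/r)],\qquad\bar\Phi_v:=\frac1r\sum_{j=0}^{r-1}\mathbb E_\theta[F_{v,\theta}(j/r)].$$

Let $Z$ be an optimal tree for $\alpha'$. Refining a partition does not decrease mutual information, so we may assume that every path reads exactly $D$ distinct covariates. Fewer than $6q$ covariates then remain unread. As $Y$ determines $v$, Step 1 shows that $(Y,Z)$ determines $C$. Therefore

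$$H(Z\mid Y)=\log\Delta+H(Z\mid Y,C).$$

Given $C=c$, the tree acts on the mask bits and reads at least $D-d=6$ of them. We apply Lemma 4 conditionally on $C=c$, and let $a(c)$ attain the minimum there. Together with $H(Z)\leqslant D\log2$, this gives

$$G_n(\alpha')\leqslant g-\mathbb E_{(c,v)}\big[\Phi_v(\pi_{cv}(a(c)))\big],\tag{A.7}$$

where the expectation is over a uniform edge.

Next we show that few labels $b$ make $\Phi_v(b)$ noticeably smaller than $\bar\Phi_v$. We have

$$\Phi_v(b)-\bar\Phi_v=\sum_{j=0}^{r-1}\mathbb E_\theta\big[F_{v,\theta}(j/r)\,(\mathbb 1\{\theta_b=j\}-1/r)\big].$$

For fixed $j$, the functions $\mathbb 1\{\theta_b=j\}-1/r$, $b=1,\dots,q'$, are orthogonal and have squared norm at most $1/r$. Since $0\leqslant F_{v,\theta}\leqslant\log4$, the inequalities of Cauchy–Schwarz and Bessel give

$$\sum_b(\Phi_v(b)-\bar\Phi_v)^2\leqslant r(\log4)^2\leqslant2r.$$

The list $L_v:=\{b:\Phi_v(b)<\bar\Phi_v-1/m\}$ thus has at most $2rm^2$ elements.

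Label each $v$ by a uniform element of $L_v$, or arbitrarily if $L_v$ is empty. An edge with $\pi_{cv}(a(c))\in L_v$ is then satisfied with probability at least $1/(2rm^2)$. In a no instance, the fraction of such edges is therefore at most $2rm^2\sigma=1/(2m)$. As $\bar\Phi_v\leqslant\log4<2$,

$$\mathbb E_{(c,v)}\big[\Phi_v(\pi_{cv}(a(c)))\big]\geqslant\mathbb E_v[\bar\Phi_v]-\frac2m.\tag{A.8}$$

Finally, changing the phase by at most $1/r$ changes the wave on at most a fraction $1/r$ of a block. By Fano's inequality and (A.3), this changes $F_{v,\theta}$ by at most $1/m$. Applying Lemma 5 to each segment of $\alpha'$ and weighting by length,

$$\mathbb E_v[\bar\Phi_v]\geqslant\mathbb E_{v,\theta}\int_0^1F_{v,\theta}(\phi)\,\mathrm d\phi-\frac1m\geqslant\kappa-\frac{\kappa^2}2\cdot\frac{J(\alpha)+N/m}N-\frac1m.$$

Combined with (A.6), (A.7) and (A.8), this proves (A.5).

*Step 5: The gap.* Consider a no instance. If $J(\alpha)\leqslant\lceil\beta J\rceil\leqslant\beta N(1+2/m)$, then (A.5) with $\kappa=1/\beta$ gives

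$$G_n(\alpha)\leqslant g-\frac1{2\beta}+\frac{7\beta}m.$$

For the penalized score, use $\kappa=1$ if $J(\alpha)\leqslant2N$ and $\kappa=0$ otherwise. In both cases

$$G_n(\alpha)-\gamma J(\alpha)\leqslant g-1+\frac6m.$$

Now suppose an algorithm achieves (a) or (b). By (A.4) and $9\beta/m\leqslant\varepsilon/2$, its expected score on a yes instance exceeds the respective bound above by at least $\varepsilon/2$. Scores are at most $\log n$, so its score exceeds that bound by $\varepsilon/4$ with probability $\Omega(\varepsilon/\log n)$. On a no instance this never happens.

Repeating the algorithm and evaluating the scores therefore decides an NP-hard problem in randomized polynomial time. If the algorithm is deterministic, so is this decision procedure. □

We turn to Theorem 3. Take a formula with $J$ clauses of three literals each. By repeating clauses, we may assume that $K:=J+1$ is a sufficiently large power of four. Set

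$$\zeta:=K^{-4},\qquad\rho:=K^{-7},\qquad\delta:=K^{-20},\qquad n:=K^{78},\qquad\gamma:=K^{-3/2},$$

and rescale time to $[0,1]$. Clause $j$ is assigned the *window* $[j/K,j/K+3\zeta]$. We divide it into three closed *cells* of length $\zeta$, one for each literal.

For a function $\Gamma$ on $[0,1]$, which we call a *profile*, write

$$V_\alpha(\Gamma):=\sum_k\big(\Gamma(\alpha_k/n)-\Gamma(\alpha_{k-1}/n)\big)^2.$$

We use the following profiles.

- **The key.** Let $\Lambda_j$ be the trapezoid supported on window $j$ that equals one between the centers of its first and third cell. The key is $\Gamma_0:=\lambda\sum_j(-1)^j\Lambda_j$, for a dyadic rational $\lambda>0$ with $|2/\lambda^2-(4J-3)|\leqslant1/2$.
- **The decoys.** For an interval $A$ and $t=0,\dots,J^2$, let $\Lambda_{A,t}(u):=\min\{1,(t+1-\operatorname{dist}(u,A)/\rho)_+\}$. The decoys are the functions $\Lambda_{[\zeta,1-\zeta],t}$, and the functions $\Lambda_{A,t}-\Lambda_{A',t}$ for cells $A,A'$ in different windows with complementary literals.

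Note that $(J^2+1)\rho<\zeta/2$. All profiles vanish at $0$ and $1$, are bounded by one in absolute value, and are $1/\rho$-Lipschitz.

**Lemma 6.** *Every profile satisfies $V_\alpha(\Gamma)\leqslant8$ for all $\alpha$. Moreover:*

*(a) Given a satisfying assignment, let $\alpha$ cut at the center of the cell of one true literal per clause. Then $V_\alpha(\Gamma_0)\geqslant V_\alpha(\Gamma)+1/(4J)$ for every decoy $\Gamma$.*

*(b) Let the formula be unsatisfiable. If $J(\alpha)\leqslant J^2$ and $\alpha$ has a change point in $[\zeta,1-\zeta]$, then $V_\alpha(\Gamma)\geqslant V_\alpha(\Gamma_0)+1/(4J)$ for some decoy $\Gamma$.*

*Proof.* The sum $V_\alpha(\Gamma)$ is at most the largest absolute increment times the sum of the absolute increments. For decoys this gives the bound $8$. For the key, if $J'$ windows contain a change point, it gives $V_\alpha(\Gamma_0)\leqslant4J'\lambda^2\leqslant3$. Also note that $\lambda^2/2\geqslant1/(4J)$.

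In case (a), $V_\alpha(\Gamma_0)=(4J-2)\lambda^2\geqslant2+\lambda^2/2$. No two chosen literals are complementary, so every decoy has $V_\alpha(\Gamma)\leqslant2$.

In case (b), the $J^2+1$ versions of a decoy take non-integer values on disjoint sets. For some $t$, the decoy is therefore integer valued at all change points.

If some window has no change point, then $V_\alpha(\Gamma_0)\leqslant(4J-4)\lambda^2\leqslant2-\lambda^2/2$, while $V_\alpha(\Lambda_{[\zeta,1-\zeta],t})=2$ for such a $t$. Otherwise, choose in each window a cell containing a change point. As the formula is unsatisfiable, two chosen cells $A,A'$ have complementary literals. For a suitable $t$, the decoy $\Lambda_{A,t}-\Lambda_{A',t}$ is integer valued on $\alpha$ and takes both values $1$ and $-1$. It thus has $V_\alpha\geqslant4$. □

**Proof of Theorem 3.** Asymptotic notation refers to $K\to\infty$. Constants depend only on $D$ and $\eta$, and in particular not on $\alpha$.

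*Step 1: Observations.* Observations are independent and have entries in $\{-1,1\}$. We create one covariate for the key and $D$ covariates for each decoy. These are independent, and a covariate with profile $\Gamma$ has mean

$$\delta n\big(\Gamma(i/n)-\Gamma((i-1)/n)\big)$$

at time $i$. This is at most $\delta/\rho=K^{-13}$ in absolute value.

We add $D-1$ *signal* covariates. Inside the windows they are independent uniform signs. If $i/n\in((k-1)/K,k/K]$ lies outside the windows, signal $l$ equals the key covariate times $(-1)^{k_l}$, where $k_l$ is the $l$-th least significant binary digit of $k$. The key covariate has mean zero outside the windows. Each signal therefore has mean zero at all times, and we assign it the profile $\Gamma=0$.

This yields $p_0$ covariates, with $J^2\leqslant p_0=O(K^4)$. We include $p_0^3$ identical copies of each, so that $p=p_0^4$. Below, we do not distinguish between copies.

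*Step 2: A good event.* With probability $1-o(1)$, the following statements hold. None of them refers to a segmentation.

1. Every observation is out-of-bag for some tree. This fails with probability at most $n\cdot0.64^B=o(1)$.
2. Every covariate draw contains a copy of each of the $p_0$ covariates. This fails with probability at most $B2^Dp_0e^{-p_0}=o(1)$.
3. For every tree, every interval $I$ of indices and every set $\nu$ obtained by fixing at most $D$ covariates, the fraction of bootstrap draws $i$ with $i\in I$ and $x_i\in\nu$ is within $n^{-1/3}=K^{-26}$ of $\frac1n\sum_{i\in I}\mathbb P(x_i\in\nu)$. This follows from Hoeffding's inequality, applied to the observations and then to the bootstrap, and a union bound over polynomially many events.

We work on this event from now on.

*Step 3: Split scores.* For a node, let $a_k$ be the fraction of bootstrap draws that fall in the node and have class $k$. For a candidate covariate, let $e_k$ be the same fraction with each draw weighted by the value of that covariate. Write $a=\sum_ka_k$ and $e=\sum_ke_k$. The children have class masses $(a_k\pm e_k)/2$. The decrease in Gini impurity, weighted by $a$, is therefore

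$$\frac a{a^2-e^2}\sum_k\left(e_k-\frac{a_ke}a\right)^2.\tag{A.9}$$

Let $J(\alpha)\leqslant J^2$, and consider a node obtained by fixing $j<D$ decoy covariates. At each time the node has probability $2^{-j}+O(K^{-13})$ and is independent of every unused covariate. For an unused covariate with profile $\Gamma$, statement 3 gives $a=2^{-j}+O(K^{-13})$, $e=O(K^{-26})$ and

$$e_k=2^{-j}\delta\big(\Gamma(\alpha_k/n)-\Gamma(\alpha_{k-1}/n)+O(K^{-6})\big).$$

There are at most $K^2$ classes, so (A.9) equals

$$2^{-j}\delta^2\big(V_\alpha(\Gamma)+O(K^{-4})\big).\tag{A.10}$$

The error term is negligible compared to the margin $1/(4J)$ in Lemma 6.

*Step 4: Satisfiable formulas.* Take $\alpha$ from Lemma 6(a). It has $K$ classes, with $w_k=1/K+O(\zeta)$. By (A.10), every tree first splits on the key covariate.

Consider a node that fixes the key covariate and $j$ signals. Call class $k$ *active* if its digits agree with these values. There are $K/2^j$ active classes. Each class meets at most two windows, so

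$$a_k=\frac{\mathbb 1\{k\text{ is active}\}}{2K}+O(\zeta).$$

For an unused signal, $e_k=\pm a_k+O(\zeta)$, and each sign occurs for half of the active classes. Its score (A.9) is thus $(1+o(1))/(2K)$. For a decoy covariate, $e_k$ and $e$ are $O(K^{-13})$, so its score is $O(K^{-25})$. Hence every leaf fixes the key covariate and all $D-1$ signals.

For an observation outside the windows, its own class is active in its leaf. Every tree assigns this class the probability $(1+o(1))2^{D-1}/K$. The remaining observations make up a fraction $O(K\zeta)$, and each contributes at least $\log\eta$. Therefore $G_n^{\mathrm{RF}}(\alpha)\geqslant\log_\eta(2^{D-1})-o(1)$. As $\gamma J=o(1)$, this proves (a).

*Step 5: Unsatisfiable formulas.* Predictions are at most one, and $\log_\eta x\leqslant\log x$ for $x\geqslant1$. Every $\alpha$ thus satisfies

$$G_n^{\mathrm{RF}}(\alpha)\leqslant H(Y_\alpha)\leqslant\log n.\tag{A.11}$$

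Let $J(\alpha)\leqslant J^2$. If no change point lies in $[\zeta,1-\zeta]$, then $H(Y_\alpha)\leqslant h(2\zeta)+2\zeta\log(K^2)=o(1)$.

Otherwise Lemma 6(b) applies. Each decoy has $D$ covariates, so one of them is unused at every node of depth less than $D$. By (A.10) and induction on the depth, every split of every tree is on a decoy covariate. By statement 3, each leaf then assigns class $k$ a probability of at most $w_k(1+O(K^{-13}))+O(K^{-26})$. The same bound holds for the out-of-bag averages. By concavity of $\log_\eta$,

$$G_n^{\mathrm{RF}}(\alpha)\leqslant\log_\eta\Big(\sum_k\big[w_k(1+O(K^{-13}))+O(K^{-26})\big]\Big)=o(1).$$

Finally, if $J(\alpha)>J^2$, then $\gamma J(\alpha)\geqslant\sqrt K/2>\log n$, and the penalized score is negative by (A.11). This proves (b). □
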